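# A sublinear ratio for generalized set covering with polynomially many sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ding showed that a greedy algorithm approximates their generalized set covering problem within a factor of about $D$, the required weight divided by the least positive weight of an element. We lower this bound by a power of $D$ whenever the number $n$ of sets is polynomial in $D$. For each fixed $C\ge1$, a deterministic polynomial-time algorithm has ratio $O(D^{1-\delta})$ on instances with $n\le D^C$, where $\delta=1/(C+\frac12\ln C+5)$. Earlier bounds give a power saving only for $C<3$. For $C>2$, the Hypergraph Dense versus Random Conjecture excludes any $\delta>1/C$. Under that conjecture, our saving is therefore asymptotically optimal as $C$ grows.

**Keywords:** Set cover, Red-blue set cover, Approximation algorithm.

## 1 Introduction

This paper aims to replace the linear guarantee of Chen and Ding [5] for the generalized set covering problem by a sublinear one, on instances with polynomially many sets. The algorithm is given in Section 2. Theorem 1 bounds its ratio, and Theorem 2 shows, under a known conjecture, that the exponent is nearly optimal.

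We begin with notation. Let $S_1,\dots,S_n$ be subsets of a finite set $S$, and let $W_1,\dots,W_n$ be subsets of a finite set $W$. Repetitions are allowed. Let $d$ and $c$ be nonnegative rational functions on $S$ and $W$, extended to subsets by summation. Put $J=\{1,\dots,n\}$. For $K\subseteq J$, write $S(K)=\bigcup_{j\in K}S_j$ and $W(K)=\bigcup_{j\in K}W_j$. Given a rational $\lambda\in[0,1]$, the set $K$ is a *$\lambda$-$d$-cover* if $d(S(K))\ge\lambda d(S(J))$. Its *cost* is $c(W(K))$.

**Generalized set covering problem (GSCP):** *Given these data, find a cheapest $\lambda$-$d$-cover.*

The optimal cost of an instance $I$ is denoted by $Opt(I)$. We assume that $\lambda d(S(J))>0$, let $d_{min}$ be the least positive weight in $S(J)$, and put
$$D=\lceil \lambda d(S(J))/d_{min}\rceil .$$
For unit weights, $D$ is the number of elements to be covered. The main theorem of [5] bounds the ratio of a greedy algorithm by a quantity within $1$ of $D$. Examples in [5] show that the bound is tight for that algorithm, even when $n=O(D)$.

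With $\lambda=1$ and unit $c$ and $d$, GSCP is the *red-blue set cover problem* of Carr, Doddi, Konjevod and Marathe [3], and $D$ is the number of blue elements. Peleg [10] obtained the ratio $O(\sqrt{n\log|S|})$ for this problem. The best published ratio that we know is $O(n^{1/3}\log^{4/3}|W|\log|S|)$, due to Chlamtáč, Makarychev and Vakilian [7], who also treat partial covers. Once $n\ge D^3$, neither bound improves on $D$.

More is known for *minimum $k$-union*, the case in which the $S_j$ are distinct singletons and $c$ and $d$ are unit. Chlamtáč, Dinitz and Makarychev [6] approximate it within $O(n^{1/4+\varepsilon})$, and their analysis is organized around the ratio $D^{1-1/C+\varepsilon}$ for $n=D^C$. There, any $D$ sets form a feasible solution, which is far from true in GSCP. To our knowledge, no ratio $D^{1-\Omega(1)}$ was known for GSCP, or for red-blue set cover, on the class $n\le D^C$ for any $C\ge3$.

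Our algorithm is called **TSCA** (tree-based set covering algorithm). We write $TSCA(I)$ for the cost of its output.

**Theorem 1.** *Fix $C\ge1$ and let*
$$\delta=\frac1{C+\frac12\ln C+5}.$$
*With parameters depending only on $C$, algorithm* **TSCA** *is deterministic, runs in polynomial time, and has the following guarantees.*

*(i) If $n\le D^C$, then $TSCA(I)\le O(D^{1-\delta})\cdot Opt(I)$.*

*(ii) If $p$ is an integer such that $n\le p^C$ and some optimal solution has at most $p$ members, then $TSCA(I)\le O(p^{1-\delta}\log 2D)\cdot Opt(I)$.*

*For $C=3$, both statements hold with $\delta=1/5$.*

**Remark 1.** The implied constants and the degree of the running time depend only on $C$. Like the bound of [5], the ratio does not involve $|W|$, the sizes of the $W_j$, or $c$. For $C\le2$, the power of $D$ given by [7] is smaller than ours. We do not improve the exponent $1/3$ for bounds in terms of $n$ alone.

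The lower bound uses the following conjecture [6, Conjecture 1.5], which we take to cover randomized algorithms. See [8] for related evidence from low-degree polynomials.

**Hypergraph Dense versus Random Conjecture.** *Fix an integer $u$ and constants $0<\beta<\alpha<u-1$, and let $k=k(N)$ satisfy $k^{1+\beta}\le N^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $u$-uniform hypergraphs on $N$ vertices: a random one with edge probability $N^{\alpha-u+1}$, and an adversarial one whose densest $k$-vertex subhypergraph has average degree $k^\beta$.*

We use it only for $k=N^{\Omega(1)}$.

**Theorem 2.** *Assume this conjecture, and fix $C>2$ and $\varepsilon>0$. No polynomial-time algorithm for GSCP has ratio $O(D^{1-1/C-\varepsilon})$ on all instances with $n\le D^C$, even if $\lambda=1$ and $c$ and $d$ are unit.*

**Remark 2.** Under the conjecture, the best saving in the exponent thus lies between $1/(C+\frac12\ln C+5)$ and $1/C$ for $C>2$. Theorem 2 follows the hardness argument of [6] and the random reduction of [7], with the parameters tracked. The new contribution is Theorem 1.

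Section 2 describes the algorithm, Section 3 proves both theorems, and Section 4 gives extensions and open questions.

## 2 Algorithm TSCA

The algorithm builds a tree of constant height and polynomial size. Each node offers a subset of $W$ for sale, and what is bought at a node serves all its descendants. We show that a cheap subtree meets a constant fraction of the demand, and we find a comparable subtree greedily.

Several ingredients have precedents. Paying in advance for frequent elements of $W$ is used in [6, 7]. Our two kinds of cuts are weighted relatives of the hair and backbone steps of the log-density method [1, 6]. Passing to a denser piece until none exists is the device behind the spread approximations of Kupavskii and Zakharov [9]. The search in the tree is the recursive greedy method; see [2, 4].

**Parameters.** A *schedule* consists of numbers $0=\gamma_0<\gamma_1<\dots<\gamma_q<1$ and $B_0>0$. It determines
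$$B_t=(1-\gamma_t)B_{t-1},\qquad A_q=0,\qquad A_{t-1}=\min\{1/\gamma_t,\ A_t+B_{t-1}(\gamma_t-\gamma_{t-1})\}\tag{1}$$
for $1\le t\le q$. The schedule *admits* $\delta\in(0,1)$ if $C+B_0\delta<A_0$. Claim 1 and Example 1 supply schedules for the values in Theorem 1. Given one, fix rationals $\sigma\in(\delta,1)$ and $\eta>0$ with
$$\sigma-\eta>\delta,\qquad C+B_0\sigma+\eta(3B_0+1)q<A_0 .\tag{2}$$
Let $\ell=\lceil\log_2n\rceil$. The *scales* are $2^\ell,2^{\ell-1},\dots,1$. We delete all elements of $W$ of cost zero.

**Buying frequent elements.** A *state* is a pair $(X,P)$ with $\varnothing\ne X\subseteq J$ and $P\subseteq W$. For a state and a positive integer $b$, procedure $\mathrm{Buy}(X,P,b)$ sets $P_{2^{\ell+1}}=P$. Then, for the scales $F$ in decreasing order, it computes
$$\begin{aligned}
Y_F&=\{j\in X: c(W_j- P_{2F})\le F\},\\
\varphi_F(w)&=|\{j\in Y_F:w\in W_j\}|\,/\,|X|\qquad(w\in W-P_{2F}),\\
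P_F&=P_{2F}\cup\{w\in W-P_{2F}:\varphi_F(w)>F/b\}.
\end{aligned}$$
It returns $P_1$. Since $\sum_w c(w)\varphi_F(w)\le F$, each scale adds cost at most $b$. Hence
$$c(P_1-P)\le(\ell+1)b.\tag{3}$$
The *layers* of this run are the sets
$$Q_{F,\theta}=\{w\in W-P_F:\theta/2<\varphi_F(w)\le\theta\},\qquad\theta\in\{1,\tfrac12,\dots,2^{-\ell}\}.$$
For fixed $F$, they partition the elements of $W-P_F$ on which $\varphi_F$ is positive. Every nonempty layer satisfies
$$c(Q_{F,\theta})\le2F/\theta\qquad\text{and}\qquad\theta<2F/b.\tag{4}$$

**The tree.** Let $p\le n$ be a positive integer. Below, $b$ ranges over $1,\dots,2p$. Put $\mathcal H_q(X,P)=\varnothing$ for every state. For $t=q,q-1,\dots,1$, define the following three families, in this order, for all states.

* The family $\mathcal Z_t(X,P)$ of *cuts* consists of the nonempty sets
$$\{j\in Y_F:c(W_j\cap H)>y\},\qquad y\ge0,$$
where $Y_F$ comes from a run $\mathrm{Buy}(X,P,b)$. Here $H$ is either a singleton of $W$ or a set $H'\cap Q_{F,\theta}$, where $Q_{F,\theta}$ is a layer of that run and $H'\in\mathcal H_t(X,\mathrm{Buy}(X,P,b))$.
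* The family $\mathcal X_t(X,P)$ consists of the last terms of all sequences $X=X_0,X_1,\dots,X_m$ with $0\le m\le C/\eta$ and $X_{i+1}\in\mathcal Z_t(X_i,P)$.
* The family $\mathcal H_{t-1}(X,P)$ consists of the nonempty layers of all runs $\mathrm{Buy}(X',P,b)$ with $X'\in\mathcal X_t(X,P)$.

The root of the tree has level $0$ and state $(J,\varnothing)$. For $1\le t\le q$, a node of level $t-1$ with state $(X,P)$ has one child of level $t$ for each $X'\in\mathcal X_t(X,P)$ and each $b$. This child has state $(X',P')$, where $P'=\mathrm{Buy}(X',P,b)$, and its *price* is $c(P'-P)$. The root has price $0$. In addition, a node of any level with state $(X,P)$ has, for each $j\in J$, a leaf child with *label* $j$ and price $c(W_j-P)$.

The price of a subtree is the sum of the prices of its nodes. If a subtree contains the root and has label set $L$, then its price is at least $c(W(L))$. For the search we use *rounded prices*, replacing each node price $x$ by $1+\lfloor x\rfloor$.

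**Searching the tree.** Let $g$ be a monotone submodular function on subsets of $J$ with $g(\varnothing)=0$. The *gain* of a subtree is the value of $g$ on its labels. For a node $v$ and a positive integer $a$, procedure $\mathrm{Search}(v,a,g)$ returns the empty tree if the rounded price of $v$ exceeds $a$. Otherwise, if $v$ is a leaf, it returns $v$.

In the remaining case it starts with the subtree $\{v\}$ and a counter at $0$, and repeats the following while the counter is less than $a$. With $L$ the current label set, it calls
$$\mathrm{Search}(v',a',\,g(\cdot\cup L)-g(L))$$
for all children $v'$ of $v$ and all $a'\in\{1,\dots,a\}$. It adds a result with the largest ratio of gain to $a'$, and increases the counter by that $a'$. When the loop ends, it returns the subtree it has built.

**Algorithm TSCA.**

**Step 0. Easy cases.** If $\{j:W_j=\varnothing\}$ is a $\lambda$-$d$-cover, output it. If $n$ is below a constant $n_0(C)$, use exhaustive search. Otherwise, perform Steps 1–3 for every $p\in\{1,\dots,n\}$ and every positive $z$ of the form $2^ic(W_j)$ with $0\le i\le\ell$.

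**Step 1. Build.** Multiply all costs by $\lfloor p^\sigma\rfloor/z$ and construct the tree. Set $E\leftarrow\varnothing$ and $a\leftarrow\lceil(5q+2)p^{1+\eta}\rceil$.

**Step 2. Cover.** Let $R=\lambda d(S(J))-d(S(E))$ denote the current unmet demand. Repeat the following $\lceil2(q+2)8^q\ln D\rceil$ times, stopping early if $R\le0$. Put
$$g(L)=\min\{R,\ d(S(L)-S(E))\},$$
and add the labels of $\mathrm{Search}(\text{root},a,g)$ to $E$.

**Step 3. Finish.** If $R>0$, add to $E$ an index $j$ that minimizes $c(W_j)$ subject to $d(S_j-S(E))>0$. Record $E$.

**Step 4. Output.** Among $J$ and the recorded sets, output a $\lambda$-$d$-cover of least original cost.

**Proposition.** *For fixed $C$,* **TSCA** *returns a $\lambda$-$d$-cover in polynomial time.*

*Proof.* Step 4 guarantees feasibility. For given $Y_F$ and $H$, varying $y$ produces at most $n$ cuts. So if $\mathcal H_t$ can be listed in polynomial time for every state, then so can $\mathcal Z_t$. The same follows for $\mathcal X_t$, since $C/\eta$ is constant, and then for $\mathcal H_{t-1}$. As $q$ is constant, the tree can be built in polynomial time. Each call of Search makes polynomially many recursive calls, and the tree has height $q+1$. Finally, $\ln D$ is polynomial in the input length. ∎

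## 3 Proofs of the theorems

We start with Theorem 1.

*Proof.* The argument is divided into claims. The first provides a schedule, and the second analyzes Search. Claims 3–8 show that a cheap subtree exists.

**Claim 1.** *Some schedule admits $\delta=1/(C+\frac12\ln C+5)$.*

Let $q=\lfloor1/\delta\rfloor$, $B_0=q^2$, and
$$\gamma_t=\frac{t}{(t+1)(q+1-t)}\qquad(0\le t\le q).$$
This sequence increases from $0$ to $q/(q+1)$. Unrolling (1) gives $A_0=\min_{0\le t\le q}V_t$, where
$$V_t=\frac{(t+2)(q-t)}{t+1}+\sum_{i=1}^tB_{i-1}(\gamma_i-\gamma_{i-1}).$$
The first term is $1/\gamma_{t+1}$ for $t<q$ and $0$ for $t=q$. In particular, $V_0=2q$.

From $\gamma_t\le1/(q+1-t)$ we get $B_t\ge q(q-t)$ by induction. For $t\ge1$, summation by parts then yields
$$V_t\ge\frac{(t+2)(q-t)}{t+1}+\frac{qt}{t+1}+q\sum_{i=1}^{t-1}\gamma_i\ \ge\ 2q-2-\sum_{i=1}^{t-1}(1-q\gamma_i).$$
Now
$$1-q\gamma_i=\frac{q+1-i^2}{(i+1)(q+1-i)}$$
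is at most $1/(i+1)$, and it is positive only if $i<\sqrt{q+1}$. Therefore $A_0\ge2q-2-\ln(1+\sqrt{q+1})$. Since $q+1\le7C$, the logarithm is less than $\frac12\ln C+2$. Also $B_0\delta\le q$ and $q>C+\frac12\ln C+4$. Hence $A_0-B_0\delta>C$, as claimed.

The rest of the proof applies to any schedule that admits $\delta$.

**Claim 2.** *Let $v$ have height at most $h$. Then $\mathrm{Search}(v,a,g)$ has rounded price at most $3^ha$. Its gain is at least $g(O)/(h+1)$ for every subtree $O$ rooted at $v$ of rounded price at most $a$.*

This is clear for leaves, and we use induction on $h$. The counter ends below $2a$, so the rounded price is at most $a+2a\cdot3^{h-1}\le3^ha$.

Let $L^*$ be the final label set. We may assume $g(O)>g(L^*)$. Consider an iteration with label set $L$. The branches of $O$ at $v$ have rounded prices summing to at most $a$. By submodularity, their marginal gains over $L$ sum to at least $g(O)-g(L^*)$. Apply the induction hypothesis to a branch with the best ratio of marginal gain to rounded price. It shows that the result chosen in this iteration has ratio at least $(g(O)-g(L^*))/(ha)$. The counter reaches at least $a$, so $g(L^*)\ge(g(O)-g(L^*))/h$. This proves Claim 2.

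We may suppose that Step 0 does not settle the instance, so $Opt(I)>0$. Let $p$ be as in (ii), and let $K^*$ be an optimal solution with $|K^*|\le p$. Replacing $p$ by $\min\{p,n\}$, we may assume $p\le n\le p^C$. Some $z$ tried by the algorithm satisfies $Opt(I)\le z\le2\,Opt(I)$. We study the run with these $p$ and $z$, using the rescaled costs. Thus
$$c(W(K^*))\le p^\sigma\le2^\ell.\tag{5}$$
Put $\Lambda=p^\eta$. Since $\Lambda\ge n^{\eta/C}$, we can choose $n_0$ so that
$$\Lambda\ge\max\{4q,\ 8(\ell+1)/(1-\gamma_q),\ 8^{1/\gamma_1}\}.\tag{6}$$

Consider one round of Step 2. We have $g(K^*)=R$. Order $K^*$ arbitrarily, and let $g_j$ be the marginal gain of $j$ over its predecessors. Give $j$ the *mass* $\mu(j)=2pg_j/R$, and let $K^+=\{j\in K^*:\mu(j)\ge1\}$. Since $|K^*|\le p$ and $g$ is submodular,
$$p\le\mu(K^+)\le2p,\qquad g(K)\ge\frac{R}{2p}\,\mu(K)\quad\text{for all }K\subseteq K^+.\tag{7}$$

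Let $\varnothing\ne K\subseteq K^+\cap X$, $T\subseteq W$ and $M\ge1$. We call $(K,T,M)$ *good* at a node of level $t$ with state $(X,P)$ if

* **(a)** $c(W_j-(P\cup T))\le t$ for all $j\in K$;
* **(b)** $c(T\cap H)\le M\,c(H)^{\gamma_t}$ for all $H\in\mathcal H_t(X,P)$;
* **(c)** $|X|\,M^{B_t}\Lambda^{(3B_0+1)(q-t)}<\mu(K)^{A_t}$.

Condition (a) says that $T$ contains nearly everything that a member of $K$ still needs. Condition (b) limits how much of $T$ any layer at the next level can contain.

By (2), (5) and (7), the triple $(K^+,W(K^*),p^\sigma)$ is good at the root. No triple is good at level $q$, because $A_q=0$ makes (c) impossible.

For Claims 3–7, let $(K,T,M)$ be good at a node of level $t-1$ with state $(X,P)$. Let $K_0\subseteq K$ satisfy $\mu(K_0)\ge\mu(K)/2$. Write $\gamma=\gamma_t$ and $\Delta=\gamma_t-\gamma_{t-1}$.

**Claim 3.** *There is $X'\in\mathcal X_t(X,P)$ such that $K_1=K_0\cap X'$ is nonempty and, with $\kappa=\mu(K_1)$,*
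$$|X'|\le|X|\,(\kappa/\mu(K_0))^{1/\gamma},\tag{8}$$
$$\mu(K_1\cap Z)\le\Lambda\kappa\,(|Z|/|X'|)^\gamma\qquad\text{for all }Z\in\mathcal Z_t(X',P).\tag{9}$$

Start with $X'=X$, and replace $X'$ by a cut violating (9) for as long as there is one. Each replacement multiplies $\mu(K_0\cap X')/|X'|^\gamma$ by more than $\Lambda$. This quantity starts at no less than $\mu(K_0)/n$ and never exceeds $\mu(K_0)$. So there are at most $\log_\Lambda n\le C/\eta$ replacements. Comparing its first and last values gives (8), and Claim 3 follows.

Take $b=\lceil\kappa\rceil$, so that $b\le\min\{2\kappa,2p\}$, and let $P'=\mathrm{Buy}(X',P,b)$. From now on, $Y_F$, $P_F$, $\varphi_F$ and $Q_{F,\theta}$ refer to this run. By (3) and (6), the child $(X',P')$ has price at most $\Lambda\kappa$. Define
$$M'=\max\left\{\Lambda,\ (\Lambda^3M\kappa^{-\Delta})^{1/(1-\gamma)}\right\}.$$

**Claim 4.** *For every scale $F$,*
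$$\sum_{w\in T-P_F}c(w)\varphi_F(w)^\gamma\le\Lambda^{-2}\max\{F,M'\}.$$

Each nonempty layer $Q_{F,\theta}$ belongs to $\mathcal H_{t-1}(X,P)$. By (b) and (4), it contributes at most
$$\theta^\gamma M(2F/\theta)^{\gamma-\Delta}=M(2F)^{\gamma-\Delta}\theta^\Delta\le M(2F)^\gamma\kappa^{-\Delta}.$$
There are at most $\ell+1$ layers for this $F$, and $2(\ell+1)\le\Lambda$. The sum is therefore at most $\Lambda M\kappa^{-\Delta}F^\gamma\le\Lambda^{-2}(M')^{1-\gamma}F^\gamma$. This proves Claim 4.

**Claim 5.** *If $F_0$ is the largest scale less than $M'$, then $\mu(K_1\cap Y_{F_0})\ge\kappa/2$.*

By (5), $K_1\subseteq Y_{2^\ell}$. Let $F\ge M'$ be a scale. For $w\notin P_F$, the set $\{j\in Y_F:w\in W_j\}$ is empty or a cut, and its size is $\varphi_F(w)|X'|$. So (9) and Claim 4 give
$$\sum_{j\in K_1\cap Y_F}\mu(j)\,c((W_j\cap T)-P_F)\le\Lambda\kappa\sum_{w\in T-P_F}c(w)\varphi_F(w)^\gamma\le\frac{\kappa F}{\Lambda}.$$
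If $j\in K_1\cap Y_F$ is not in $Y_{F/2}$, then $c(W_j-P_F)>F/2$. By (a) and $F\ge\Lambda\ge4q$, this forces $c((W_j\cap T)-P_F)>F/4$. Such indices therefore have total mass at most $4\kappa/\Lambda$. Over the at most $\ell$ scales above $F_0$, we lose mass at most $4\ell\kappa/\Lambda\le\kappa/2$. Claim 5 is proved.

Write $K'=K_1\cap Y_{F_0}$ and $\varphi=\varphi_{F_0}$. The next claim is the main step. It turns (9), a statement about indices, into a statement about elements of $W$ with the new exponent $\gamma$.

**Claim 6.** *There are $K_2\subseteq K'$ and $T'\subseteq T$ such that $\mu(K_2)\ge\kappa/4$ and $(K_2,T',M')$ satisfies (a) and (b) at the child $(X',P')$.*

Let $U=\{w\in T-P_{F_0}:\varphi(w)>0\}$. For $j\in K'$ we have $(W_j\cap T)-P_{F_0}=W_j\cap U$. Choose numbers $x_{jw}\in[0,1]$, for $j\in K'$ and $w\in W_j\cap U$, with maximum sum subject to
$$\sum_wc(w)x_{jw}\le1\quad(j\in K'),\qquad\sum_j\mu(j)x_{jw}\le\frac{\kappa\Lambda^2}{4M'}\,\varphi(w)^\gamma\quad(w\in U).$$
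Let $K_2$ consist of the $j$ whose constraint is slack, and let $T'$ consist of the $w$ whose constraint is tight.

Multiply the constraint of each $w$ by $c(w)$ and sum. By Claim 4, this gives $\sum_j\mu(j)\sum_wc(w)x_{jw}\le\kappa/4$. Thus $\mu(K'-K_2)\le\kappa/4$, and Claim 5 yields $\mu(K_2)\ge\kappa/4$.

If $j\in K_2$ and $w\in(W_j\cap U)-T'$, then $x_{jw}=1$, since otherwise $x_{jw}$ could be increased. Hence $c((W_j\cap U)-T')<1$. As $P\subseteq P_{F_0}\subseteq P'$, condition (a) at the parent gives (a) at the child.

For (b), let $H\in\mathcal H_t(X',P')$. Put $H_\theta=H\cap Q_{F_0,\theta}$ and
$$Z_y=\{j\in Y_{F_0}:c(W_j\cap H_\theta)>y\}\qquad(y>0).$$
Each $Z_y$ is empty or lies in $\mathcal Z_t(X',P)$. Since $\varphi\le\theta$ on $H_\theta$, Markov's inequality gives $|Z_y|/|X'|\le\theta c(H)/y$. Using first the tight constraints and then (9), we obtain
$$\begin{aligned}
\frac{\kappa\Lambda^2}{4M'}\Big(\frac\theta2\Big)^{\gamma}c(T'\cap H_\theta)
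&\le\sum_{j\in K'}\mu(j)\sum_{w\in W_j\cap U\cap H_\theta}c(w)x_{jw}\\
&\le\sum_{j\in K'}\mu(j)\min\{1,c(W_j\cap H_\theta)\}\\
&\le\int_0^1\mu(K_1\cap Z_y)\,dy\\
&\le\frac{\Lambda\kappa\,(\theta c(H))^\gamma}{1-\gamma}.
\end{aligned}$$
Therefore $c(T'\cap H_\theta)\le8M'c(H)^\gamma/((1-\gamma)\Lambda)$. The $\ell+1$ sets $H_\theta$ cover $T'\cap H$, so (6) gives $c(T'\cap H)\le M'c(H)^\gamma$. This proves Claim 6.

**Claim 7.** *Either $c(W_j-P')\le\Lambda$ for all $j\in K_2$, or $(K_2,T',M')$ is good at the child.*

If $M'=\Lambda$, the first alternative holds, because $K_2\subseteq Y_{F_0}$ and $F_0<M'$. Otherwise (1) gives
$$(M')^{B_t}=(\Lambda^3M\kappa^{-\Delta})^{B_{t-1}},$$
and we verify (c). Since $0\le A_{t-1}\le1/\gamma$ and $\kappa\le\mu(K_0)$, inequality (8) implies $|X'|\le|X|(2\kappa/\mu(K))^{A_{t-1}}$. Consequently,
$$\begin{aligned}
|X'|(M')^{B_t}
&\le2^{A_{t-1}}\Lambda^{3B_0}\cdot\frac{|X|M^{B_{t-1}}}{\mu(K)^{A_{t-1}}}\cdot\kappa^{A_{t-1}-B_{t-1}\Delta}\\
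&<2^{A_{t-1}}\Lambda^{3B_0}\cdot\Lambda^{-(3B_0+1)(q-t+1)}\cdot\kappa^{A_t}&&\text{(by (c), (1) and $\kappa\ge1$)}\\
&\le\Lambda^{-(3B_0+1)(q-t)}\mu(K_2)^{A_t}.
\end{aligned}$$
The last line uses $\kappa\le4\mu(K_2)$ and $2^{A_{t-1}}4^{A_t}\le8^{1/\gamma_1}\le\Lambda$. Claim 7 follows.

**Claim 8.** *Let $(K,T,M)$ be good at a node $v$ of level $t$. Then some subtree rooted at $v$ has distinct labels, all in $K$, of total mass at least $8^{-(q-t)}\mu(K)$, and has price at most $2(q-t)\Lambda\mu(K)$ apart from $v$.*

We use downward induction. The claim is vacuous at level $q$. Suppose it holds at level $t$, and let $v$ have level $t-1$. Start with $K_0=K$. While $\mu(K_0)\ge\mu(K)/2$, apply Claims 3–7, attach the resulting child to $v$, and remove $K_1$ from $K_0$. Each such child has price at most $\Lambda\kappa$.

In the first alternative of Claim 7, attach to the child its leaves with labels in $K_2$. Their total price is at most $\Lambda|K_2|\le\Lambda\kappa$, because all masses are at least $1$. In the second alternative, attach the subtree given by the induction hypothesis.

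In both cases the branch has price at most $2(q-t+1)\Lambda\kappa$, and its labels lie in $K_1$ and have mass at least $8^{-(q-t)}\kappa/4$. The successive sets $K_1$ are disjoint, and their total mass lies between $\mu(K)/2$ and $\mu(K)$. Summing over them proves Claim 8.

We now bound the cost of the output. Apply Claim 8 at the root, and discard nodes that lead to no label. By (7), the resulting subtree has price at most $4q\Lambda p$ and gain at least $R/(2\cdot8^q)$. It has at most $p$ leaves, hence at most $(q+2)p$ nodes. Its rounded price is therefore at most $a$.

By Claim 2, the round reduces $R$ by at least $R/(2(q+2)8^q)$. In the original units, it adds cost at most
$$3^{q+1}a\,z/\lfloor p^\sigma\rfloor=O(p^{1-\sigma+\eta})\cdot Opt(I).$$
Initially $R\le Dd_{min}$, so $R\le d_{min}$ at the end of Step 2. If $R$ is still positive, some member of $K^*$ is eligible in Step 3. That step then costs at most $Opt(I)$ and completes a $\lambda$-$d$-cover. Hence
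$$TSCA(I)\le O(p^{1-\sigma+\eta}\log2D)\cdot Opt(I).\tag{10}$$
As $\sigma-\eta>\delta$, this proves (ii).

For (i), take an optimal solution $K^*$ that is minimal under inclusion. Each member covers an element of positive weight that no other member covers. Removing one member destroys feasibility, so $(|K^*|-1)d_{min}<\lambda d(S(J))$. Thus $|K^*|\le D$, and (10) applies with $p=\min\{D,n\}$. The strict inequality $\sigma-\eta>\delta$ absorbs the logarithm. The assertion for $C=3$ follows by using the schedule in Example 1. ∎

**Example 1.** Let $q=4$, $B_0=15$, and $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(\frac17,\frac14,\frac25,\frac23)$. Then (1) gives
$$(B_1,B_2,B_3)=\left(\tfrac{90}7,\tfrac{135}{14},\tfrac{81}{14}\right),\qquad(A_3,A_2,A_1,A_0)=\left(\tfrac32,\tfrac52,\tfrac{190}{49},\tfrac{295}{49}\right).$$
Since $3+15/5=6<295/49$, this schedule admits $\delta=1/5$ for $C=3$. So at $n=D^3$, where the bounds of [5] and [7] are both at least linear in $D$, our ratio is $O(D^{4/5})$.

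We turn to Theorem 2.

*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon<1$. Let $\alpha=C-1$, choose $0<\beta<\alpha$ with $1/(1+\beta)<1/C+\varepsilon/3$, and fix an integer $u\ge3C/\varepsilon$. Put
$$k=\lceil(N\ln^2N)^{1/(1+\beta)}\rceil,\qquad s=\lfloor N^{1-\varepsilon/3}\rfloor.$$
Since $C>2$, these parameters satisfy the conditions of the conjecture for large $N$.

Given a $u$-uniform hypergraph on $N$ vertices, answer "dense" if it has more than $N^C$ edges. Otherwise, give each edge an independent uniform color from $\{1,\dots,N\}$, and answer "random" if some color is unused. In the remaining case, form a GSCP instance with one index for each edge $e$. Let $S_e$ consist of the color of $e$, let $W_e=e$, and take $\lambda=1$ and unit $c$ and $d$. Then $D=N$ and $n\le D^C$. Run the algorithm, and answer "dense" exactly when its cost is at most $s$.

In the dense case, some $k$ vertices span at least $N\ln^2N/u$ edges. These edges receive all colors with probability at least $1-Ne^{-(\ln^2N)/u}=1-o(1)$. Then $Opt(I)\le k$, and the algorithm returns cost $O(N^{1-2\varepsilon/3})$. This is at most $s$ for large $N$.

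In the random case, the edge probability is $N^{C-u}$. The number of edges is binomial with mean at most $N^C/u!$, so it is at most $N^C$ with high probability. A fixed set of $s$ vertices spans at most $s^uN^{C-u}\le1$ edges in expectation, so it spans $N$ or more edges with probability at most $1/N!$. Since $2^N/N!\to0$, with high probability every $N$ edges together contain more than $s$ vertices. Every cover has at least $N$ edges and so costs more than $s$.

The test is correct with high probability in both cases, contrary to the conjecture. ∎

## 4 Concluding Remarks

### 4.1 Possible Improvements

The proof uses the sets $S_j$ only through the monotonicity and submodularity of $g$ and the lower bound $d_{min}$ in the last steps. Theorem 1 therefore also holds for minimizing $c(W(K))$ subject to $f(K)=f(J)$, with $D=f(J)$. Here $f$ may be any nonzero integer-valued monotone submodular function with $f(\varnothing)=0$, given by a value oracle.

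When $\lambda=1$, all positive weights $d(x)$ can be replaced by $1$ without changing the feasible solutions. In that case $D$ may be taken to be the number of elements of positive weight in $S(J)$.

The exponent of the running time grows rapidly with $C$, and the algorithm is not meant to be practical. We also do not know whether every saving below $1/C$ is attainable. The loss in our analysis comes from the factor $F^\gamma$ in Claim 4, which produces the factors $1-\gamma_t$ in (1).

### 4.2 Conclusion

For every fixed $C$, the linear ratio of Chen and Ding can be reduced to $O(D^{1-1/(C+\frac12\ln C+5)})$ in polynomial time on instances with at most $D^C$ sets. For $C>2$, the Hypergraph Dense versus Random Conjecture implies that the denominator in this exponent cannot be brought below $C$.

## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proceedings of STOC*.

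[2] G. Calinescu and A. Zelikovsky. 2005. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 9.

[3] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe. 2000. On the red-blue set cover problem. *Proceedings of SODA*.

[4] C. Chekuri, G. Even, and G. Kortsarz. 2006. A greedy approximation algorithm for the group Steiner problem. *Discrete Applied Mathematics*, 154:15–34.

[5] P. Chen and G. Ding. 2008. A greedy heuristic for a generalized set covering problem. *RUTCOR Research Report* RRR 16-2008.

[6] E. Chlamtáč, M. Dinitz, and Y. Makarychev. 2017. Minimizing the union: tight approximations for small set bipartite vertex expansion. *Proceedings of SODA*. arXiv:1611.07866.

[7] E. Chlamtáč, Y. Makarychev, and A. Vakilian. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. *Proceedings of APPROX/RANDOM*. arXiv:2302.00213.

[8] A. Dhawan, C. Mao, and A. S. Wein. 2023. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

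[9] A. Kupavskii and D. Zakharov. 2022. Spread approximations for forbidden intersections problems. arXiv:2203.13379.

[10] D. Peleg. 2007. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and red-blue set cover problems. *Journal of Discrete Algorithms*, 5.
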